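# The Price of Unknown Distributions in Budgeted Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best way to divide a budget between observations and interventions depends on the distributions of the causal model, which the learner does not know. We determine what this ignorance costs when the goal is to find an $\varepsilon$-optimal intervention. Our benchmark on each instance is the cheapest correct algorithm for that instance, which may have all its distributions built in. For every causal graph, set of interventions and choice of costs, we give one algorithm that is within a factor $\tilde O(1+S_c)$ of the benchmark at accuracy $\varepsilon/2$, apart from an additive term linear in $1/\varepsilon$. Here $S_c$ counts the conditional probabilities of the variables that have a hidden confounder. The factor is therefore polylogarithmic on every graph without hidden confounders. We prove that both the factor $S_c$ and the coefficient of $1/\varepsilon$ are optimal up to logarithms. The confounding is arbitrary, effects need not be identifiable, and probabilities may be zero.

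## 1 Introduction

In a causal bandit problem [LLR16], the arms are interventions on a known causal graph, and the learner looks for the intervention with the highest expected reward. A pull reveals all observable variables, so one arm can carry information about many others. This matters most when the arms have different costs, because a cheap observation may then replace an expensive experiment.

Nair, Patil and Sinha [NPS21] studied this trade-off for single-variable interventions on graphs without backdoor paths. On general graphs they assumed, as did [LLR16, LMTY20], that the distribution of the parents of the reward is known under every intervention. They asked what can be guaranteed without this assumption. Lattimore, Lattimore and Reid [LLR16] had earlier asked how to learn the conditional distributions of a general graph optimally.

As an example, consider a clinic that is evaluating a therapy. It can read patient records, send one of many letters that encourage the therapy, or assign the therapy at a high cost. The most informative use of its money depends on how often each letter works, and finding that out also costs money. If a hidden trait affects both uptake and recovery, a letter gives only a bound on the effect of the therapy. That bound may still settle the decision.

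To measure the price of ignorance we need a benchmark. A learner that can *trust* a complete description of the model needs no samples, and even trusted parent distributions change the minimax regret [LAR24]. We therefore give the competitor all the distributions as advice, but require it to remain correct when the advice is wrong. Its least expected cost, denoted $\mathrm{OPT}$, is a lower bound on the cost of every correct algorithm on that instance.

### 1.1 Our Contributions

Let $n$ be the number of observed variables and $S$ the number of entries in their conditional probability tables. Let $S_c$ be the number of these entries that belong to confounded variables. Section 2 gives the precise definitions.

**Upper bounds:** Our main result, Theorem 2 in Section 4, is an algorithm with expected cost

$$\tilde O\Big((1+S_c)\,\mathrm{OPT}+nS\Big(\frac C\varepsilon+\pi\Big)\Big).$$

Here $C$ is the value of a covering linear program, and $\pi$ is the price of one sample from the most expensive confounded conditional distribution. Neither depends on $\varepsilon$, whereas $\mathrm{OPT}$ can grow as $1/\varepsilon^2$. Without hidden confounders $S_c=\pi=0$. In that case the algorithm matches the optimal trade-off on every instance, up to logarithms and the additive term. In Section 3 we give a simpler algorithm of cost $\tilde O(1+S\cdot\mathrm{OPT})$.

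**Lower bounds:** In Section 5 we show that a single hidden confounder can force the factor $\tilde\Omega(S_c)$, even when the additive term is negligible. Hidden confounding thus changes the price of unknown distributions from polylogarithmic to polynomial. We also show that the term $nSC/\varepsilon$ is necessary, even without confounders.

## 2 Model and Notations

The causal graph is known. Its observed variables $X_1,\dots,X_n$ have finite ranges and are listed in topological order. One of them is the reward $Y\in[0,1]$. There may also be independent hidden variables with arbitrary ranges. An observed variable is *confounded* if it shares a hidden parent with another.

The arms form a finite set $\mathcal A$ of interventions of any size, possibly including $do()$. A pull of $a$ has a known cost $c_a\ge1$ and reveals $X_1,\dots,X_n$. Its expected reward is $\mu_a$. An arm $a$ is *$\varepsilon$-optimal* if $\mu_a\ge\max_b\mu_b-\varepsilon$.

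### 2.1 Rows

Fix an arm $a$ and a variable $X_i$ that it does not set. Among the variables $X_1,\dots,X_i$ not set by $a$, let $D$ be the component of $X_i$ under the relation of sharing a hidden parent. Put $Q[D]=\mathbb P(x_D\mid do(x_{Pa(D)\setminus D}))$. The factorization of Tian and Pearl [TP02] gives

$$\mathbb P(x_i\mid x_1,\dots,x_{i-1};\,a)=\frac{Q[D]}{\sum_{x_i}Q[D]}.$$

This conditional distribution is determined by $i$, by $D$, and by the values of the variables in $(D\cup Pa(D))\setminus\{X_i\}$. We call such a triple a *row* $r$. We write $\theta_r$ for its distribution and $k_r$ for the size of the range of $X_i$. If the denominator vanishes, the row is never used and we take $\theta_r$ uniform.

Rows of confounded variables are *confounded*. The other rows are ordinary rows of conditional probability tables, and we call them *free*. Some unconfounded conditional distributions may be known in advance; these do not count as rows. Let $S=\sum_rk_r$, and let $S_c$ be the same sum over confounded rows.

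An instance is a tuple $\theta=(\theta_r)_r$, and $\Theta$ is the set of instances compatible with the graph. Our upper bounds use only two facts.

1. A pull is a known randomized procedure that makes at most $n$ *draws*, from distinct rows. Each row is selected using the earlier outcomes, and all outcomes are revealed.
2. The confounded rows jointly range over a known set $\Theta_c$. Each free row ranges independently over all distributions.

Nothing is assumed about the shape of $\Theta_c$. It encodes all equalities and inequalities that the graph imposes on the rows.

### 2.2 Budget and Benchmark

An algorithm is *$(\varepsilon,\delta)$-correct* if on every instance it stops almost surely and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. Throughout, $\varepsilon,\delta\in(0,1)$. With $\delta_0=1/(1000|\mathcal A|^2)$, define

$$\mathrm{OPT}(\theta,\varepsilon)=\inf\{E_\theta[\text{cost of }\mathtt{ALG}]:\ \mathtt{ALG}\text{ is }(\varepsilon,\delta_0)\text{-correct}\}.$$

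The infimum is taken separately for each $\theta$.

Let $d_a(r)$ be the probability under $\theta$ that a pull of $a$ draws from $r$. A *design* $\eta\in\mathbb R_{\ge0}^{\mathcal A}$ has cost $c(\eta)=\sum_b\eta_bc_b$ and expected numbers of draws $D_r(\eta)=\sum_b\eta_bd_b(r)$. The *covering cost* is

$$C=\max\Big\{1,\ \min\{c(\eta):D_r(\eta)\ge\max_ad_a(r)\text{ for all }r\}\Big\}.$$

Let $\pi$ be the largest value of $\min_bc_b/d_b(r)$ over the confounded rows that some arm reaches with positive probability. If there is no such row, put $\pi=0$. The algorithms know neither $C$ nor $\pi$.

The notation $\tilde O$ hides factors polylogarithmic in $S$, $|\mathcal A|$, $1/\varepsilon$, $1/\delta$ and its own argument. Constants are not optimized.

## 3 Exploration with Costs

Both of our algorithms run independent *trials* with parameters $B=1,2,4,\dots$, until a trial returns an arm. Within a trial, put

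$$J=\lceil\log_2(4/\varepsilon)\rceil,\qquad L=\ln\frac{100SJ|\mathcal A|^2B^3}{\delta},\qquad \Lambda=\frac{B}{6000SL^2}.$$

A trial begins with Algorithm 1. Let $N_r$ be the number of draws that Algorithm 1 has made from $r$, and $\hat\theta_r$ their empirical distribution (uniform if $N_r=0$). Given multipliers $\sigma_r\ge1$ with $\sum_r\sigma_rk_r\le2S$, define

$$v_r=\min\{1,100k_rL/N_r\},\qquad w_r=\min\{1,\sigma_rv_r\}.$$

We call $w_r$ the *weight* of $r$. The uncertainty met by a pull is

$$Z=\min\Big\{1,\sum_{r\text{ drawn}}w_r\Big\}.$$

We write $E_b$ and $\hat E_b$ for expectations over a pull of $b$ under $\theta$ and $\hat\theta$ respectively.

> **Algorithm 1: `EXPLORE`**
>
> While some arm $b$ satisfies $\hat E_b[Z]>c_b/\Lambda$:
>
> 1. If pulling $b$ would bring the cost above $B$, abandon the trial.
> 2. Otherwise pull $b$, and update $N_r,\hat\theta_r,v_r,w_r$.

Thus an arm is pulled only while its estimated uncertainty justifies its cost. The four quantities in step 2 are frozen when the loop ends.

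A tuple $\theta'$ of row distributions is *$t$-close* if

$$\Big|\sqrt{\theta'_r(x)}-\sqrt{\hat\theta_r(x)}\Big|\le t\sqrt{L/N_r}$$

for each of its rows $r$ and every outcome $x$. The condition is empty when $N_r=0$.

A trial of the confidence-set algorithm `CS-ALG` runs `EXPLORE` with all $\sigma_r=1$. It then returns an arm that is $\varepsilon$-optimal for every 1-close instance in $\Theta$. If no such arm exists, the trial is abandoned.

**Theorem 1.** *`CS-ALG` is $(\varepsilon,\delta)$-correct. On every instance $\theta$, its expected cost is $\tilde O(1+S\cdot\mathrm{OPT}(\theta,\varepsilon))$.*

The proof is in Section 7.2. The factor does not grow with the ratio between the costs, and it depends only polylogarithmically on the number of arms.

## 4 Observation-Intervention Trade-off in General Graphs

We now remove the free rows from the factor $S$. We learn them only accurately enough to make every expected reward nearly linear in the unknown rows. The remaining samples are then allocated by an experimental design. The confounded rows need more precision, and the multipliers $\sigma_r$ provide it.

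Call an outcome of a row *frequent* if `EXPLORE` saw it at least $16L$ times. In the model $\hat\theta$ and in the analysis, we use *truncated pulls*. A truncated pull is aborted with reward zero in two situations:

- just before a draw that would bring the total weight drawn to at least 1;
- just after a draw with an infrequent outcome.

Let $\nu_a(\theta')$ be the expected reward of a truncated pull of $a$. Written as a sum over the runs that are not aborted, it is a multilinear polynomial in the entries $\theta'_r(x)$. Define

$$g_{a,r}(x)=\frac{\partial\nu_a}{\partial\theta'_r(x)}(\hat\theta),\qquad \ell_a(\theta')=\nu_a(\hat\theta)+\sum_r\langle g_{a,r},\theta'_r-\hat\theta_r\rangle.$$

Let $F$ be the set of free rows with $w_r<1$. The function $\ell_a$ does not depend on the other free rows. Let $\hat d_b(r)$ be $d_b(r)$ computed under $\hat\theta$. For $r\in F$ put

$$d^-_b(r)=\Big(\sqrt{\hat d_b(r)}-4\sqrt{c_b/\Lambda}\Big)_+^2,\qquad m_r(\eta)=\Big\lceil\frac{N_r}8+\frac12\sum_b\eta_bd^-_b(r)\Big\rceil.$$

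The variance of a comparison between $a$ and $b$ is measured by

$$V_{\theta'}(a,b,\eta)=\sum_{r\in F}\frac{\mathrm{Var}_{\theta'_r}(g_{a,r}-g_{b,r})}{m_r(\eta)}.$$

Set $\tau=10^{-4}\varepsilon$, $\kappa=10^7$ and $\varepsilon_j=2^{-j}$.

> **Algorithm 2: one trial of `CB-ALG`**
>
> 1. Run `EXPLORE` with $\sigma_r=S/S_c$ on confounded rows and $\sigma_r=1$ on free rows. Let $\eta^0$ record its pulls. Abandon the trial if $u:=\max_a\hat E_a[Z]$ exceeds $\tau$.
> 2. Let $\Psi$ be the set of 1-close $\psi\in\Theta_c$, and abandon if it is empty. (If $S_c=0$, it consists of the empty tuple.) Put $A_1(\psi)=\mathcal A$ for all $\psi\in\Psi$.
> 3. For $j=1,\dots,J$:
>    - (a) Find an integer design $\eta$ with $c(\eta)\le4\kappa B$ such that $V_{\hat\theta}(a,b,\eta)\le\varepsilon_j^2/(16L)$ whenever $a,b$ lie in a common set $A_j(\psi)$. Abandon if there is none.
>    - (b) Make the pulls $\eta^0+\eta$. For $r\in F$, let $\tilde\theta_r$ be the empirical distribution of the first $m_r(\eta)$ new draws from $r$. Abandon if there are too few.
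>    - (c) For each $\psi$, let $A_{j+1}(\psi)$ consist of the $a\in A_j(\psi)$ with $\ell_a(\psi,\tilde\theta)\ge\max_{b\in A_j(\psi)}\ell_b(\psi,\tilde\theta)-\varepsilon/2-\varepsilon_j$.
> 4. Return an arm in $\bigcap_{\psi\in\Psi}A_{J+1}(\psi)$. Abandon if there is none.

**Theorem 2.** *`CB-ALG` is $(\varepsilon,\delta)$-correct. On every instance $\theta$, its cost is*

$$\tilde O\Big((1+S_c)\,\mathrm{OPT}(\theta,\varepsilon/2)+nS\Big(\frac C\varepsilon+\pi\Big)\Big),$$

*both in expectation and with probability at least $1-\delta$. If $S_c=0$, the bound also holds with $\mathrm{OPT}(\theta,\varepsilon)$ in place of $\mathrm{OPT}(\theta,\varepsilon/2)$, and with $\delta_0=1/1000$.*

The proof is in Section 7.3. When $S_c=0$, the factor multiplying $\mathrm{OPT}$ is $O(JL)$, a product of two logarithms.

The theorem also applies to a hard budget, as in [NPS21]. Run `CB-ALG` with accuracy $2^{-i}$ and error probability $\delta2^{-i}$ for $i=1,2,\dots$, and return the last answer obtained within the budget. Suppose the budget exceeds a bound of the order in Theorem 2 for some $\varepsilon=2^{-i}$. Then the simple regret is at most $\varepsilon$ with probability at least $1-2\delta$. The following explicit bound is proved in Section 7.4.

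**Corollary 1.** *On every graph without hidden confounders, this procedure with budget $B$ and $\delta=1/B$ has expected simple regret $\tilde O\big(\sqrt{C/B}+nSC/B\big)$.*

Consider the parallel graph, where observations cost 1 and interventions cost $\gamma$. Let $p_{i,x}=\mathbb P(X_i=x)$. For any $t\ge1$, all rows are covered by $t$ observations together with one pull of each arm having $p_{i,x}<1/t$. In the notation of [NPS21], this gives $C=O(\min\{1/p,\gamma m(\mathbf p)\})$. The first term of Corollary 1 thus recovers both regimes of their Theorem 2 on this graph. Their bound remains better for small budgets, since it has no term in $S$.

## 5 Lower Bounds

With hidden confounding, a cheap arm can certify an expensive one through an inequality. Finding the right cheap arm can cost much more than using it.

**Theorem 3.** *Let $K\ge16$ be an integer and $\varepsilon\le1/K$. There is a problem with four observed variables, one hidden confounder, $K+2$ arms of cost at most $K$, and $S,S_c=\Theta(K)$, which has instances $\theta^1,\dots,\theta^K$ such that:*

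1. *Each $\theta^j$ has $C,\pi=O(K)$ and $\mathrm{OPT}(\theta^j,\varepsilon/2)=O(\varepsilon^{-2}\log K)$.*
2. *Every $(\varepsilon,1/8)$-correct algorithm has expected cost $\Omega(K/\varepsilon^2)$ on some $\theta^j$.*

Take $\varepsilon=K^{-q}$ for a large constant $q$. Then the factors $S$ and $S_c$ in Theorems 1 and 2 are optimal up to logarithms. This remains true if we allow any additive term of the form $\mathrm{poly}(S,C,\pi,\max_ac_a)/\varepsilon$.

**Theorem 4.** *Let $1\le m\le K\le C_0$ be integers and $\varepsilon\le1/4$. There is a problem with no hidden confounders, some known mechanisms, $K+1$ arms, $n=\Theta(m)$ and $S=\Theta(K)$, which has instances $\theta^1,\dots,\theta^K$ such that:*

1. *Each $\theta^j$ has $C\le5C_0$ and $\mathrm{OPT}(\theta^j,\varepsilon/2)=O\big(\frac{mC_0}{\varepsilon}\log\frac K\varepsilon\big)$.*
2. *Every $(\varepsilon,1/8)$-correct algorithm has expected cost $\Omega(mKC_0/\varepsilon)=\Omega(nSC/\varepsilon)$ on some $\theta^j$.*

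Both theorems are proved in Section 7.5.

## 6 Discussion and Future Work

Several works bound the cost of finding a good intervention without known parent distributions. General graphs are treated in [YHS+18, SMSB23], and gap-dependent bounds are given in [XC23]. Single-variable interventions with identifiable effects are treated in [MNS22], and with non-uniform costs in [JEK24]. These works do not compare their algorithms with the optimum of every instance. Such a comparison is classical in the limit $\delta\to0$ [Che59, GK16]. It was recently obtained in that limit for the graph action $\to$ context $\to$ reward, with unit costs and unknown positive context probabilities [ASEK26]. The limit hides the cost of learning which experiments to run, which is the cost we determine.

That learning an allocation can be harder than following it was shown in other models by [CGL+17, WF23]. Theorem 3 derives this effect from Manski's bound on a treatment effect [Man90]. The closest finite-sample upper bounds concern tabular reinforcement learning [WJ22, ATK23b, NWRJ24], which satisfies the two facts of Section 2.1 with $S_c=0$ when rewards take finitely many values. Those bounds have unit costs and exceed the known instance lower bounds by powers of the horizon and by further terms.

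Several ingredients come from earlier work. Elimination with designs for differences follows [FJJR19], and correcting a pilot estimate linearly is Le Cam's one-step method. Exploration bonuses of order $1/N$ are used in [MDJ+21]. The quantity $C$ is a cost-weighted form of coverability [XFB+23, ATK23a]. Lemma 7.2 is related to Hellinger subadditivity [Jay09, DP17].

Our results concern sampling cost and simple regret. We do not bound cumulative regret or running time, and with confounders the algorithms must optimize over $\Theta_c$. The size $S$ can be exponential in the in-degree and in the size of a confounded component, and $\log|\mathcal A|$ can be of order $n$. The lower bounds hold for particular families of graphs, so the exact price for each individual graph remains open. We also do not know whether Theorem 2 needs the term $\pi$ or the accuracy $\varepsilon/2$.

## 7 Proofs of Theorems

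### 7.1 Theoretical Preliminaries

Write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use the following standard forms of the Chernoff and Bernstein inequalities.

**Lemma 7.1.**

- *(a) The mean $\hat p$ of $N$ independent Bernoulli$(p)$ variables satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/N}$ with probability at least $1-2e^{-L}$.*
- *(b) Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. Each of the inequalities $\sum\bar\xi_t\le2\sum\xi_t+2L$ and $\sum\xi_t\le2\sum\bar\xi_t+L$ holds for all partial sums with probability at least $1-e^{-L}$.*
- *(c) A sum of independent Bernoulli variables with total mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.*
- *(d) A sum of independent centered variables, each bounded in absolute value by $b$, with total variance $V$, has absolute value at most $\sqrt{2VL}+2bL/3$ with probability at least $1-2e^{-L}$.*

**Observation 7.1.** *Let $p,q$ be the probabilities of an outcome of row $r$, either under two 1-close tuples, or under $\hat\theta$ and a 2-close tuple. If the outcome is infrequent, then $p,q\le36L/N_r$. If it is frequent, then $(p-q)^2/\min\{p,q\}\le36L/N_r$.*

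*Proof.* Put $z=\sqrt{L/N_r}$. In the first case $\sqrt p,\sqrt q\le6z$. In the second, $\sqrt p,\sqrt q\ge2z$ and $|\sqrt p-\sqrt q|\le2z$, so $\sqrt p+\sqrt q\le3\min\{\sqrt p,\sqrt q\}$. ∎

The next lemma shows that the estimated uncertainty is always within a constant factor of the true one.

**Lemma 7.2.** *Let $P'$ and $\hat P$ be the laws of a pull under a 2-close tuple and under $\hat\theta$. Then*

$$E'[Z]\le14\hat E[Z],\qquad \hat E[Z]\le14E'[Z],\qquad H^2(P',\hat P)\le16\hat E[Z].$$

*Proof.* Stop the pull just before a draw that would bring the total weight to at least 1. Let $Q',\hat Q$ be the resulting laws. The variable $Z$ is determined by this shortened run, and equals 1 if the run was stopped. Put $\alpha=\sqrt{E'[Z]}$ and $\beta=\sqrt{\hat E[Z]}$.

Every row drawn has $w_r<1$, and so $H^2(\theta'_r,\hat\theta_r)\le4k_rL/N_r\le w_r$. Its affinity $\rho_r=\sum_x\sqrt{\theta'_r(x)\hat\theta_r(x)}$ is therefore at least $1-w_r/2$. Induction on the tree of runs gives

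$$\sum_{\text{runs}}\frac{\sqrt{Q'\hat Q}}{\prod_{r\text{ drawn}}\rho_r}=1.$$

The denominator is at least $1-Z/2\ge1/(1+Z)$. By Cauchy–Schwarz,

$$H^2(Q',\hat Q)=2-2\sum\sqrt{Q'\hat Q}\le2\sum\sqrt{Q'\hat Q}\,Z\le2\alpha\beta.$$

Since $Z\le1$, the triangle inequality gives $(\alpha-\beta)^2\le H^2(Q',\hat Q)$. Hence each of $\alpha,\beta$ is at most $2+\sqrt3$ times the other, and $(2+\sqrt3)^2<14$. Finally,

$$H^2(P',\hat P)\le H^2(Q',\hat Q)+2\sum_{\text{stopped}}\sqrt{Q'\hat Q}\le4\alpha\beta\le16\beta^2.\qquad∎$$

**Lemma 7.3.** *With probability at least $1-4SBe^{-L}$, `EXPLORE` does not abandon the trial, and the following hold when it ends, where $\eta^0$ records its pulls.*

1. *The true instance $\theta$ is 1-close.*
2. *For all $b,r$, we have $E_b[Z]\le14c_b/\Lambda$ and $\big|\sqrt{d_b(r)}-\sqrt{\hat d_b(r)}\big|\le4\sqrt{\hat E_b[Z]}\le4\sqrt{c_b/\Lambda}$.*
3. *If $w_r<1$, then $D_r(\eta^0)\ge N_r/4$.*

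*Proof.* We may generate the draws from each row by reading successive terms of an independent i.i.d. sequence. There are at most $B$ pulls. By Lemma 7.1(a), $\theta$ is 1-close at all times, except with probability $2SBe^{-L}$.

Let $b_t$ be the $t$-th arm pulled, and $Z_t$ its uncertainty under the weights in force before the pull. Summing over rows,

$$\sum_tZ_t\le\sum_r\Big(1+\sum_{i=1}^{B}\frac{100\sigma_rk_rL}{i}\Big)\le200SL^2.$$

By the loop condition, Lemma 7.2 and Lemma 7.1(b), except with a further probability $e^{-L}$, the cost at every time is at most

$$14\Lambda\sum_tE_{b_t}[Z_t]\le28\Lambda(200SL^2+L)\le B-\Lambda.$$

An arm satisfying the loop condition costs less than $\Lambda$, so the trial is not abandoned.

Part 2 follows from the stopping condition and Lemma 7.2, because $|\sqrt{P(E)}-\sqrt{\hat P(E)}|\le H(P,\hat P)$ for every event $E$. For part 3, Lemma 7.1(b) gives $N_r\le2D_r(\eta^0)+L$ for all $r$, except with probability $Se^{-L}$. Also, $w_r<1$ implies $N_r>100L$. ∎

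We next fix the output of `EXPLORE`, with $\theta$ being 1-close, and consider a separate run of a competing algorithm that stops almost surely. Let $W$ be the sum of $v_r$ over all its draws from confounded rows, counted with repetition. Let $G$ be the event that $W<1$ and all these draws have frequent outcomes.

**Lemma 7.4.** *Suppose $E_\theta[\min\{1,W\}]\le1/8$.*

1. *$\mathbb P_\theta(G)\ge3/4$.*
2. *Let $\theta'$ have 1-close confounded rows $\psi\in\Theta_c$ and free rows $\theta_r(1+\phi_r)$, where $E_{\theta_r}[\phi_r]=0$ and $|\phi_r|\le1/2$. Let $W'$ be the sum of $E_{\theta_r}[\phi_r^2]$ over all draws from free rows. Then for every event $E$,*
$$\mathbb P_{\theta'}(E)\ge e^{-3}\,\mathbb P_\theta(E\cap G\cap\{W'\le1\})^2.$$
3. *If the competitor is $(\varepsilon',\delta_0)$-correct, then some single arm is $\varepsilon'$-optimal for every instance with 1-close confounded rows and the true free rows.*

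*Proof.* 1. Markov's inequality gives $\mathbb P_\theta(W\ge1)\le1/8$. Consider the confounded draws that leave the running total below 1. By Observation 7.1, each has an infrequent outcome with conditional probability at most $v_r$. These values sum to at most $\min\{1,W\}$, so an infrequent outcome occurs among these draws with probability at most $1/8$.

2\. For a confounded row with $v_r<1$, use $p^2/q=(p-q)^2/q+2p-q$ and Observation 7.1 to get

$$\sum_{x\text{ frequent}}\frac{\theta_r(x)^2}{\psi_r(x)}\le1+\sum_{x\text{ frequent}}\frac{(\theta_r(x)-\psi_r(x))^2}{\psi_r(x)}+\sum_{x\text{ infrequent}}\psi_r(x)\le1+v_r.$$

For a free row, $E_{\theta_r}[1/(1+\phi_r)]\le1+2E_{\theta_r}[\phi_r^2]$.

Let $R$ be the running likelihood ratio of $\theta$ to $\theta'$. Set it to zero once a confounded draw has $v_r=1$ or an infrequent outcome. The two bounds show that $Re^{-W-2W'}$, updated after each draw, is a nonnegative supermartingale under $\theta$. Hence $E_\theta[R\,\mathbf 1\{G,\,W'\le1\}]\le e^3$. On $G$, the variable $R$ is the true likelihood ratio, so Cauchy–Schwarz gives the claim.

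3\. Some arm $a^\circ$ satisfies $\mathbb P_\theta(G\cap\{a^\circ\text{ is returned}\})\ge3/(4|\mathcal A|)$. Apply part 2 with $\phi=0$. On each of the stated instances, $a^\circ$ is returned with probability at least $9e^{-3}/(16|\mathcal A|^2)>\delta_0$. It must therefore be $\varepsilon'$-optimal there. ∎

Both upper bounds use the following doubling argument.

**Observation 7.2.** *Suppose trial $B$ costs at most $\lambda B$ and is "good" with probability at least $1-\delta/(10B^2)$. Suppose good trials return only $\varepsilon$-optimal arms, and good trials with $B\ge B^*\ge1$ are never abandoned. Then the algorithm stops almost surely and errs with probability at most $\delta$. Its cost is $O(\lambda B^*)$, in expectation and with probability at least $1-\delta$.*

*Proof.* All trials are good with probability at least $1-\delta$. For $B\ge B^*$, trial $2B$ is reached with probability at most $B^{-2}$. ∎

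### 7.2 Proof of Theorem 1

Regard every row as confounded, so that $\Theta_c=\Theta$. This is allowed because $\Theta_c$ is arbitrary. Call a trial good if the conclusions of Lemma 7.3 hold. A good trial returns only $\varepsilon$-optimal arms, since $\theta$ is 1-close.

Take an $(\varepsilon,\delta_0)$-correct competitor with expected cost $T\le\mathrm{OPT}(\theta,\varepsilon)+1/S$. This is finite, as uniform sampling shows. Here $v_r=w_r$, so $\min\{1,W\}$ is at most the sum of $Z$ over the competitor's pulls. Lemma 7.3(2) gives $E_\theta[\min\{1,W\}]\le14T/\Lambda$.

If $\Lambda\ge112T$, Lemma 7.4(3) provides an arm that the trial can return. This condition holds for all $B\ge B^*$, where $B^*=\tilde O(1+ST)$. Observation 7.2 with $\lambda=1$ completes the proof. ∎

### 7.3 Proof of Theorem 2

We work on the event of Lemma 7.3. Note that $\varepsilon_j>\varepsilon/8$ for $j\le J$, and $\varepsilon_J\le\varepsilon/4$.

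**Lemma 7.5.** *If $\theta'$ is 2-close, then $|\mu_a(\theta')-\ell_a(\theta')|\le56u$ for every arm $a$.*

*Proof.* For $s\in[0,1]$, the tuple $\theta^s=\hat\theta+s(\theta'-\hat\theta)$ is 2-close. Let $E^s$ be the expectation over a pull of $a$ under $\theta^s$. By Lemma 7.2, $E^s[Z]\le14u$.

Under $\theta'$, each of the two reasons for aborting has probability at most $E^1[Z]$. For the second reason this follows from Observation 7.1. Hence $|\mu_a(\theta')-\nu_a(\theta')|\le28u$.

For a draw of the truncated pull with row $r$ and outcome $x$, put $\xi=(\theta'_r(x)-\hat\theta_r(x))/\theta^s_r(x)$ if $x$ is frequent, and $\xi=0$ otherwise. Let $Y'$ be the truncated reward. Differentiating each product in $\nu_a$ gives

$$\frac{d^2}{ds^2}\nu_a(\theta^s)=E^s\Big[Y'\Big(\big(\textstyle\sum\xi\big)^2-\sum\xi^2\Big)\Big].$$

The conditional mean of $\xi$ is the difference between the masses that $\hat\theta_r$ and $\theta'_r$ give to infrequent outcomes. By Observation 7.1, both its absolute value and the conditional second moment of $\xi$ are at most $w_r$.

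The weights drawn sum to at most $Z\le1$, so $E^s[\sum\xi^2]\le E^s[Z]$. Splitting $\sum\xi$ into a martingale and a drift gives $E^s[(\sum\xi)^2]\le4E^s[Z]$. The second derivative is thus at most $56u$ in absolute value. By Taylor's theorem, $|\nu_a(\theta')-\ell_a(\theta')|\le28u$. ∎

Let $e_a(r)$ be the probability under $\hat\theta$ that a truncated pull of $a$ draws from $r$. The derivative $g_{a,r}(x)$ is a sum over the histories at which $r$ is drawn. Each term is the probability of the history times the expected truncated reward after outcome $x$. Therefore $0\le g_{a,r}\le e_a(r)$. Also, $\sum_re_a(r)w_r\le u$.

For a pair $a,b$, write $f_r=g_{a,r}-g_{b,r}$ and $e(r)=\max\{e_a(r),e_b(r)\}$. For $r\in F$ and any design, $m_r\ge N_r/8\ge12L/w_r$. Hence

$$|f_r|\le e(r),\qquad \frac{e(r)}{m_r}\le\frac u{12L},\qquad \sum_{r\in F}\frac{e(r)}{m_r}\le\frac u{6L}.\tag{1}$$

For distributions $p,q$, the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives

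$$\mathrm{Var}_p(f_r)\le2\mathrm{Var}_q(f_r)+8e(r)^2H^2(p,q).$$

Since $H^2(\theta_r,\hat\theta_r)\le w_r/100$ and $e(r)w_r\le u$, it follows that

$$V_\theta\le2V_{\hat\theta}+u^2/L,\qquad V_{\hat\theta}\le2V_\theta+u^2/L.\tag{2}$$

For $\psi\in\Psi$, let $\theta^\psi\in\Theta$ have confounded rows $\psi$ and the true free rows. This instance is 1-close.

**Lemma 7.6.** *Except with a further probability $J(S+2|\mathcal A|^2)e^{-L}$, step 3(b) never abandons the trial, and the following holds for every completed phase $j$ and every $\psi\in\Psi$. The set $A_{j+1}(\psi)$ contains all $(\varepsilon/2)$-optimal arms of $\theta^\psi$, and all its arms are $(\varepsilon/2+2\varepsilon_j)$-optimal for $\theta^\psi$.*

*Proof.* Condition on the history before phase $j$. By Lemma 7.3(2), $d^-_b(r)\le d_b(r)$. Together with Lemma 7.3(3), this shows that the expected number of new draws from $r\in F$ is at least $N_r/4+\sum_b\eta_bd^-_b(r)\ge25L$. By Lemma 7.1(c), there are at least $m_r$ draws, except with probability $e^{-L}$.

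Generate the new draws from fresh i.i.d. sequences, and let $\tilde\theta_r$ be the empirical distribution of the first $m_r$ terms. For a pair $a,b$ covered by step 3(a), the estimation error is

$$\sum_{r\in F}\langle f_r,\tilde\theta_r-\theta_r\rangle.$$

It does not depend on $\psi$. It is a sum of independent centered terms with total variance $V_\theta$, each bounded by $u/(6L)$ because of (1). By Lemma 7.1(d) and (2), its absolute value is at most $\varepsilon_j/2+2u$, except with probability $2e^{-L}$.

By Lemma 7.5, $(\ell_a-\ell_b)(\psi,\tilde\theta)$ is then within $\varepsilon_j/2+114u\le\varepsilon_j$ of $(\mu_a-\mu_b)(\theta^\psi)$. Both claims follow from step 3(c) by induction on $j$. ∎

Call a trial good if the conclusions of Lemmas 7.3 and 7.6 hold. This has probability at least $1-\delta/(10B^2)$. The true confounded rows belong to $\Psi$, so a good trial returns only $\varepsilon$-optimal arms.

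It remains to show that good trials with large $B$ are not abandoned. Fix an $(\varepsilon/2,\delta_0)$-correct competitor whose expected cost $T$ on $\theta$ is within 1 of the optimum. If $S_c=0$, we require only that it be $(\varepsilon,1/1000)$-correct. Let $\eta^*$ record its expected pulls, so that $c(\eta^*)=T$. Suppose that

$$B\ge LT,\qquad \Lambda\ge\frac{10^7nC}{\varepsilon},\qquad \Lambda>14n\pi,\qquad \Lambda\ge\frac{112S_cT}{S}.\tag{3}$$

Let $\eta^{\rm cov}$ attain the minimum in the definition of $C$. The total weight drawn in a pull is at most $nZ$. Lemmas 7.2 and 7.3 give

$$u\le14\sum_r\max_ad_a(r)\,w_r\le14n\sum_b\eta^{\rm cov}_bE_b[Z]\le\frac{196nC}{\Lambda}\le\tau.$$

So step 1 does not abandon the trial.

For any arm $b$ and row $r$ we have $d_b(r)w_r\le E_b[Z]\le14c_b/\Lambda$. Every reachable confounded row therefore has $w_r\le14\pi/\Lambda<1/n$. Under $\theta$, the confounded weights in a pull thus sum to at most $Z$, and each satisfies $v_r=w_rS_c/S$. For the competitor this gives

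$$E_\theta[W]\le\frac{14S_cT}{S\Lambda}\le\frac18,$$

so Lemma 7.4 applies. The next lemma uses the correctness of the competitor to construct a feasible design.

**Lemma 7.7.** *In a good trial satisfying (3), step 3(a) always finds a design.*

*Proof.* Consider the real-valued design

$$\eta=\kappa\Big(\eta^0+\frac BC\eta^{\rm cov}+L\eta^*\Big),$$

which has $c(\eta)\le3\kappa B$. Write $m_r=m_r(\eta)$. Fix a phase $j$, a tuple $\psi\in\Psi$, and $a,b\in A_j(\psi)$. Both arms are $8\varepsilon_j$-optimal for $\theta^\psi$: this is trivial for $j=1$ and follows from Lemma 7.6 otherwise. Call $r\in F$ *heavy* if $\max_{a'}d_{a'}(r)\ge\tau$, and *light* otherwise.

*Light rows.* By Lemma 7.3(2), for every row,

$$e(r)\le2\max_{a'}d_{a'}(r)+32u.\tag{4}$$

On light rows this is at most $34\tau$. By (1), they contribute at most $6\tau^2/L$ to each of $V_\theta$ and $V_{\hat\theta}$.

*Sample sizes of heavy rows.* Lemma 7.3(2) gives $d_{a'}(r)\le2d^-_{a'}(r)+128c_{a'}/\Lambda$ for every arm $a'$. Hence

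$$D_r(\eta)\le2\sum_{a'}\eta_{a'}d^-_{a'}(r)+384\kappa B/\Lambda.$$

For a heavy row, $D_r(\eta)\ge\kappa B\tau/C\ge768\kappa B/\Lambda$. Therefore

$$m_r\ge\frac{D_r(\eta)}8\ge\frac\kappa8\Big(\frac{N_r}4+LD_r(\eta^*)\Big).\tag{5}$$

*Variance of heavy rows.* Let $s^2=\sum_{r\text{ heavy}}\mathrm{Var}_{\theta_r}(f_r)/m_r$. We claim that $s^2\le\varepsilon_j^2/(50L)$. Suppose not. Define

$$\phi_r(x)=\frac{40\varepsilon_j\,(f_r(x)-E_{\theta_r}[f_r])}{m_rs^2}$$

on heavy rows, and $\phi_r=0$ on the other free rows. Put $\chi_r=E_{\theta_r}[\phi_r^2]$. By (1) and the assumed lower bound on $s^2$,

$$|\phi_r|\le\frac{334u}{\varepsilon_j}\le\frac12,\qquad \sum_{r\text{ heavy}}m_r\chi_r=\frac{1600\varepsilon_j^2}{s^2}\le80000L.$$

Together with (5) and $\kappa=10^7$, this gives

$$\chi_r\le L/N_r,\qquad \sum_{r\text{ free}}D_r(\eta^*)\chi_r\le1/4.\tag{6}$$

Let $\theta^\pm\in\Theta$ have confounded rows $\psi$ and free rows $\theta_r(1\pm\phi_r)$. The square root of each free entry moves by at most $\sqrt{\chi_r}$, so both instances are 2-close.

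For an arm $a'$, put $t_{a'}=\sum_{r\in F}\langle g_{a',r},\theta_r\phi_r\rangle$. Then $t_a-t_b=40\varepsilon_j$. By Lemma 7.5, $\mu_{a'}(\theta^\pm)$ is within $112u$ of $\mu_{a'}(\theta^\psi)\pm t_{a'}$.

Every arm $a'$ satisfies $t_a-t_{a'}\ge20\varepsilon_j$ or $t_{a'}-t_b\ge20\varepsilon_j$. In the first case,

$$\mu_a(\theta^+)-\mu_{a'}(\theta^+)\ge20\varepsilon_j-8\varepsilon_j-224u>\varepsilon.$$

In the second case the same holds for $b$ under $\theta^-$. So no arm is $\varepsilon$-optimal for both instances.

The variable $W'$ of Lemma 7.4 is the same for both signs, and $E_\theta[W']\le1/4$ by (6). Hence $\mathbb P_\theta(G\cap\{W'\le1\})\ge1/2$. For one of the two signs, at least half of this probability lies on runs whose output is not $\varepsilon$-optimal for that instance. By Lemma 7.4(2), the competitor errs on that instance with probability at least $e^{-3}/16>1/1000$. This contradiction proves the claim.

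Combining the two kinds of rows with (2),

$$V_{\hat\theta}(a,b,\eta)\le\frac{\varepsilon_j^2}{25L}+\frac{13\tau^2}{L}\le\frac{\varepsilon_j^2}{16L}.$$

*Rounding.* Arms with $c_b\ge\Lambda$ have $d^-_b=0$ and can be removed from $\eta$. By Carathéodory's theorem for cones, at most $S+1$ of the remaining arms reproduce the cost and all the sums $\sum_b\eta_bd^-_b(r)$. Rounding their coefficients up costs at most $(S+1)\Lambda\le B$ and does not decrease any $m_r$. ∎

Finally, step 4 finds an arm. If $S_c=0$, there is only one set $A_{J+1}(\psi)$, and it contains an optimal arm. Otherwise, Lemma 7.4(3) gives an arm that is $(\varepsilon/2)$-optimal for every $\theta^\psi$. By Lemma 7.6 this arm lies in every $A_{J+1}(\psi)$.

Conditions (3) hold whenever $B$ exceeds an absolute constant times

$$LT+L^2\big(S_cT+nS(C/\varepsilon+\pi)\big).$$

The quantity $L$ grows logarithmically in $B$, and a trial costs $O(JB)$. Observation 7.2 completes the proof. ∎

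### 7.4 Proof of Corollary 1

Consider a truncated pull of $a$ under $\hat\theta$. Let $\zeta_r$ equal $g_{a,r}(x)-E_{\hat\theta_r}[g_{a,r}]$ if row $r$ is drawn with outcome $x$, and zero if it is not drawn. These variables are orthogonal, because the later of two draws is conditionally centered. Moreover,

$$\hat E_a[\zeta_r^2]=e_a(r)\mathrm{Var}_{\hat\theta_r}(g_{a,r}),\qquad \hat E_a[Y'\zeta_r]=\mathrm{Var}_{\hat\theta_r}(g_{a,r}).$$

Bessel's inequality gives $\sum_r\mathrm{Var}_{\hat\theta_r}(g_{a,r})/e_a(r)\le1$, where the sum is over rows with $e_a(r)>0$.

Assume $\Lambda\ge10^7nC/\varepsilon$, and use the design of Lemma 7.7 without the term $L\eta^*$. On heavy rows, (4) and the first inequality in (5) give $m_r\ge\kappa Be(r)/(272C)$. These rows therefore contribute at most $4\cdot272C/(\kappa B)\le C/B$ to $V_{\hat\theta}$. Light rows and rounding are handled as before.

Thus a good trial succeeds once also $B\ge2000LC/\varepsilon^2$. The cost of accuracy $\varepsilon$ is $\tilde O(C/\varepsilon^2+nSC/\varepsilon)$, and solving for $\varepsilon$ proves the corollary. ∎

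### 7.5 Proofs of Theorems 3 and 4

Both constructions have an arm $a_0$ that is the only $\varepsilon$-optimal arm on $\theta^1,\dots,\theta^K$, but is not $\varepsilon$-optimal on a further instance $\theta^0$.

Fix an $(\varepsilon,1/8)$-correct algorithm, and let $T$ be its largest expected cost on $\theta^1,\dots,\theta^K$. Halt it before its cost exceeds $2T$, and let $P_j$ be the law of the resulting run on $\theta^j$. This run returns $a_0$ with probability at least $3/8$ for $j\ge1$, and at most $1/8$ for $j=0$. Hence

$$\mathrm{TV}(P_0,P_j)\ge1/4\qquad(1\le j\le K).\tag{7}$$

Let $T_j$ be the number of pulls of arm $a_j$ in the halted run.

**Proof of Theorem 3.** The graph has edges $I\to X\to M\to Y$ and $I\to Y$, and a hidden parent $U$ of $X$ and $M$. The variable $I$ takes values in $\{0,\dots,K+1\}$, and $X,M,Y$ are binary. The arms $a_i=do(I=i)$ for $1\le i\le K+1$ cost 1. The arm $a_0=do(I=0,X=1)$ costs $K$. Counting rows gives $S,S_c=\Theta(K)$.

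In our instances $U$ is uniform on $[0,1]$, and

$$X=\mathbf 1\{U\le t_I\},\qquad M=X\cdot\mathbf 1\{U\le s\}.$$

The reward equals $M$ if $I=0$, equals 0 if $1\le I\le K$, and is a fair coin if $I=K+1$. In $\theta^0$, the number $s$ and all $t_i$ equal $\frac12-2\varepsilon$. In $\theta^j$, the numbers $s$ and $t_j$ are raised to $\frac12+2\varepsilon$. Then $C\le2K+1$ and $\pi\le K$.

Under every $a_i$ with $i\ge1$ we have $M=X$. So only $a_0$ and $a_j$ have different laws under $\theta^0$ and $\theta^j$, and each has Kullback–Leibler divergence at most $70\varepsilon^2$. By (7), Pinsker's inequality and the chain rule,

$$1/8\le70\varepsilon^2E_{\theta^0}[T_0+T_j].$$

Sum over $j$ and use $KT_0+\sum_{j=1}^KT_j\le2T$. This gives $T\ge K/(1120\varepsilon^2)$.

For the bound on $\mathrm{OPT}$, note that $M$ depends on $I$ only through $X$. Every causal model on this graph therefore satisfies $\mathbb P(M=1\mid a_0)\ge\mathbb P(X=M=1\mid a_j)$, and so

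$$\mu_{a_0}\ge\mathbb P(X=M=1\mid a_j)-\mathbb P(Y\ne M\mid a_0).\tag{8}$$

The algorithm tailored to $\theta^j$ makes three checks.

1. It estimates $\mathbb P(X=M=1\mid a_j)$ and $\mu_{a_{K+1}}$ to within $\varepsilon/4$, with $O(\varepsilon^{-2}\log K)$ pulls. The first estimate must be at least $\frac12+\frac74\varepsilon$, and the second at most $\frac12+\frac14\varepsilon$.
2. It pulls $a_0$ a total of $O(\varepsilon^{-1}\log K)$ times, and must always see $Y=M$.
3. It pulls each of $a_1,\dots,a_K$ a total of $O(\log K)$ times, and must always see $Y=0$.

If all checks pass, it returns $a_0$. With suitable constants, on any instance and except with probability $\delta_0/2$, passing implies

$$\mathbb P(X=M=1\mid a_j)\ge\tfrac12+\tfrac32\varepsilon,\qquad \mathbb P(Y\ne M\mid a_0)\le\varepsilon,\qquad \max_{i\ge1}\mu_{a_i}\le\tfrac12+\tfrac12\varepsilon.$$

By (8), $a_0$ is then optimal. If a check fails, the algorithm samples all arms uniformly and finds an $(\varepsilon/2)$-optimal arm with error probability $\delta_0/2$, at cost $O(K\varepsilon^{-2}\log K)$. On $\theta^j$ this happens with probability at most $1/K$. Since $K\le1/\varepsilon$, the expected cost on $\theta^j$ is $O(\varepsilon^{-2}\log K)$. ∎

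**Proof of Theorem 4.** Put $p=\varepsilon/(mC_0)$. The arms are $a_i=do(I=i)$ for $0\le i\le K$. The arm $a_0$ costs $K/p$, and the others cost 1. The remaining variables are as follows.

- $X$ is binary with parent $I$. It is known to be 0 when $I=0$, and its other $K$ rows are unknown.
- $R$ has a known law. It equals each of $1,\dots,m$ with probability $4\varepsilon/m$, and is 0 otherwise.
- For $1\le h\le m$, the variable $O_h$ is the known indicator of the event "$X=1$, or both $I=0$ and $R=h$".
- $M_h$ is binary with parent $O_h$. It is known to be 0 when $O_h=0$, and its other row is unknown.
- $Y$ has a known mechanism. It equals $M_R$ when $I=0$, with the convention $M_0=0$. Otherwise it is Bernoulli$(2\varepsilon)$.

Thus $n=2m+4$ and $S=2(K+m)$. In $\theta^0$, the variables $X$ and $M_h$ are always 0. In $\theta^j$, we have $M_h=O_h$ for all $h$, and $X$ is Bernoulli$(p)$ when $I=j$ and 0 otherwise. So $\mu_{a_0}$ equals 0 on $\theta^0$ and $4\varepsilon$ on $\theta^j$.

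On $\theta^j$, one pull of each cheap arm and $4C_0$ further pulls of $a_j$ cover every row, because $4C_0p=4\varepsilon/m$. Hence $C\le5C_0$.

If $2T\ge K/p$, the lower bound holds. Otherwise the halted algorithm never pulls $a_0$. Its runs on $\theta^0$ and $\theta^j$ can then be coupled to agree until a pull of $a_j$ gives $X=1$. By (7), $1/4\le pE_{\theta^0}[T_j]$. Summing over $j$ gives

$$T\ge\frac K{8p}=\frac{mKC_0}{8\varepsilon}.$$

For the bound on $\mathrm{OPT}$, let $q$ be an integer of order $\log(K/\varepsilon)$, with a sufficiently large constant. The tailored algorithm pulls $a_j$ a total of $\lceil2q/p\rceil$ times. It returns $a_0$ if at least $q$ pulls have $X=1$, and every $M_h$ equals 1 in the first $q$ of them.

On any instance where $a_0$ is not optimal, some $h$ has $\mathbb P(M_h=1\mid O_h=1)<1/2$. The check then passes with probability at most $2^{-q}\le\delta_0/2$. If the check fails, the algorithm uses uniform sampling as before, at cost $O(Kq/(p\varepsilon^2))$. By Lemma 7.1(c), this happens on $\theta^j$ with probability at most $e^{-q/4}\le\varepsilon^2/K$. Its expected cost on $\theta^j$ is therefore $O(q/p)$. ∎
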